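# A CONVERSE TO ROCKAFELLAR'S DUALITY FORMULA FOR CONES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Throughout, $E$ is a real Hausdorff locally convex space and $E^*$ is its dual. Consider a lower semi-continuous (l.s.c.) convex function $h$ which is finite on $E$ and whose conjugate

$$h^*(x^*)=\sup_x\{(x,x^*)-h(x)\}$$

is finite on $E^*$. For a non-empty closed convex cone $K\subset E$, let $K^*$ be the cone of functionals in $E^*$ that are non-negative on $K$. From his extension of Fenchel's theorem, Rockafellar [11, Corollary 3] deduced that if $E$ is reflexive, then

$$\min_{x\in K}\{h(a+x)-(x,a^*)\}+\min_{x^*\in K^*}\{h^*(a^*+x^*)-(a,x^*)\}=(a,a^*)\tag{1.1}$$

for all $a\in E$ and $a^*\in E^*$, both minima being attained.

The formula makes sense in every locally convex space. We show that, apart from a change of topology which preserves the dual, it holds in no further space. This remains so if one asks for it only for a single $h$ and for subspaces $K$, and even if one gives up the equality and asks only for attainment. A *flat* will mean a translate of a subspace.

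THEOREM 1. *Let $h$ be an l.s.c. convex function such that $h$ is finite on $E$ and $h^*$ is finite on $E^*$. The following are equivalent.*

(a) *Formula* (1.1) *holds for all $K$, $a$ and $a^*$.*

(b) *$h$ attains its infimum on every closed flat in $E$, and $h^*$ attains its infimum on every weak\* closed flat in $E^*$.*

(c) *There is a norm under which $E$ is a reflexive Banach space with dual $E^*$.*

When $E$ is assumed to be a Banach space, conclusions of this kind are known. They follow from James's theorem [7], and much stronger variational forms are due to Orihuela and Ruiz Galán [10] and Saint Raymond [12]. The difficulty is to obtain completeness. James [8] constructed an incomplete normed space on which every continuous functional attains its norm, so hyperplanes do not detect it.

The closest earlier results that do yield completeness are those of Blatter and of Amemiya and Araki. Blatter [2] proved that a normed space is complete if its norm attains a minimum on every non-empty closed *convex set*. Amemiya and Araki [1] needed only subspaces, but their norm comes from an inner product. (See also [6] on orthogonality in incomplete normed spaces.) For real scalars our results contain both theorems. In particular, *a real normed space in which every closed subspace is proximinal is complete, and hence reflexive*. We have found this statement in the literature only with completeness as a hypothesis, as in [14].

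Everything will be deduced from a compactness theorem.

THEOREM 2. *Let $B$ be a closed, bounded, convex, absorbing subset of $E$, with gauge $p$. Assume that*

$$p\ \text{ attains its infimum on every closed flat in }E.\tag{P}$$

*Then, for every sequence $(f_n)$ in $E^*$, the set $\{(f_1(x),f_2(x),\dots)\mid x\in B\}$ is compact in $R^{\mathbb N}$.*

The plan is to capture a point missing from $B$ by a flat which touches the closure of $B$ at that point alone. Since $p$ need not be strictly convex, many boundary points may be impossible to isolate in this way. Theorem 3 below shows that enough of them can be. We write $\sigma_Q(g)=\sup\{g(x)\mid x\in Q\}$.

**2. A covering lemma.** In this section $B$ and $p$ are as in Theorem 2. Thus $B=\{p\le1\}$, and $p(x)>0$ for $x\ne0$. The following lemma takes the place of Baire's theorem. It is related to Fonf's theorems on countable coverings of boundaries [5].

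LEMMA 1. *Let $E_0$ be a subspace of $E$, not necessarily closed, and let $Q_1,Q_2,\dots$ be subsets of $B$. Suppose that for every $k$, every finite $S\subset E_0$ and every $\varepsilon>0$, there is a $g\in E^*$ with*

$$|g|\le\varepsilon\ \text{ on }S,\qquad g\le\varepsilon\ \text{ on }Q_k,\qquad \sigma_{B\cap E_0}(g)\ge1.\tag{2.1}$$

*Then the sets $Q_k$ do not cover $B$.*

*Proof.* Given $k$, a finite-dimensional subspace $L\subset E_0$ and $\gamma>0$, there is a $g\in E^*$ with

$$g=0\ \text{ on }L,\qquad g\le\tfrac12\ \text{ on }Q_k,\qquad\sigma_{B\cap E_0}(g)>\gamma.\tag{2.2}$$

Indeed, take a continuous projection $P$ onto $L$ and a finite $S\subset L$ whose convex hull contains $PB$. If $g$ satisfies (2.1) with $\varepsilon$ small, then $(g-g\circ P)/(4\varepsilon)$ satisfies (2.2). In particular, $E_0$ is infinite-dimensional.

We construct increasing finite-dimensional flats $A_n\subset E_0$ and decreasing closed flats $H_n\supset A_n$ of finite codimension in $E$, such that

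$$\min_{A_n}p=1+2^{-n},\qquad\inf_{H_n\cap E_0}p<1,\qquad H_n\cap Q_n=\varnothing,$$

the last condition being required for $n\ge1$. Start with $H_0=E$ and $A_0=\{a\}$, where $a\in E_0$ and $p(a)=2$.

Suppose $A_n$ and $H_n$ are given. The sum of the closed bounded set $B$ and the finite-dimensional subspace $A_n-a$ is closed, and it does not contain $a$. Hence some $f\in E^*$ has a constant value $\alpha$ on $A_n$ and satisfies $f\le\alpha-1$ on $B$. Choose $x\in H_n\cap E_0$ with $p(x)<1$, and put

$$M=(H_n-a)\cap E_0\cap\ker f.$$

There is a continuous finite-rank projection $P_0$ on $E_0$ with kernel $M$. So $p(b-P_0b)$ has an upper bound $\kappa$ for $b\in B\cap E_0$.

Apply (2.2) to $Q_{n+1}$ and the span $L$ of $P_0E_0$, $A_n$ and $x$. Choose $b\in B\cap E_0$ with $g(b)>\gamma$, and set

$$x'=x+\frac{\alpha-f(x)}{g(b)}\,(b-P_0b),\qquad H_{n+1}=H_n\cap\{f+g=\alpha\}.$$

Then $H_{n+1}$ contains $A_n$ and $x'$, and it misses $Q_{n+1}$. Moreover, $p(x')\le p(x)+\kappa(\alpha-f(x))/\gamma<1$ if $\gamma$ was taken large enough.

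Next choose a flat $Y\subset H_{n+1}\cap E_0$ of dimension $\dim A_n+2$ containing $A_n$ and $x'$. The set $Y\cap\{p\le1+2^{-n-1}\}$ is a compact convex body in $Y$, disjoint from $A_n$. After factoring out the directions of $A_n$, we have a planar convex body and a point outside it. Draw a supporting line through that point. Its preimage in $Y$ is the required $A_{n+1}$.

The closed flat $\bigcap H_n$ contains every $A_n$, so by (P) it meets $B$. It meets no $Q_n$. ∎

LEMMA 2. *If $B_0=B\cap(-B)$, then $B\subset\kappa B_0$ for some $\kappa>0$.*

*Proof.* Otherwise, for each $m$ there is a $g\in E^*$ with $|g|\le1/m$ on $B_0$ and $\sigma_B(g)\ge1$. Since $B_0$ is absorbing, Lemma 1 applies with $E_0=E$ and $Q_k=B\cap kB_0$. But these sets cover $B$. ∎

**3. A midpoint theorem.** Let $F$ be a separable Banach space, let $X=F^*$, and regard $F$ as a subspace of $X^*$. Let $W$ be a weak\* compact convex subset of $X$ with non-empty norm interior. The symbols int and $\partial$ always refer to the norm topology. Denote by $\mathcal M$ the family of weak\* closed subspaces of finite codimension in $X$.

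A sequence $(g_n)$ in a normed space will be called *separated* if it is bounded and $\delta=\inf_{m\ne n}\|g_m-g_n\|>0$. For every finite-dimensional subspace $L$ we then have

$$\operatorname{dist}(g_n,L)\ge\delta/3\quad\text{for all large }n,\tag{3.1}$$

because bounded subsets of $L$ are totally bounded.

Call $s\in W$ a *curved point* if there exist $N\in\mathcal M$ and a separated sequence $(g_n)$ in $F$ such that

$$\sigma_T(g_n)\to0,\qquad\text{where }T=(W-s)\cap N.\tag{3.2}$$

THEOREM 3. *If $F$ is infinite-dimensional, every interior point of $W$ is the midpoint of two curved points.*

A finite-dimensional relative is the theorem of Dobbins [4] on barycenters of points in faces of a polytope. For the proof we translate the given interior point to $0$. A functional $w\in X^*$ is *normal at* $s\in W$ if $w(s)=\sigma_W(w)$.

LEMMA 3. *Suppose $s_n\to s$ in norm, $w_n\in X^*$ is normal at $s_n$, the sequence $(w_n)$ is bounded, and $\operatorname{dist}(w_n,F)\ge d>0$ for all $n$. Then $s$ is curved.*

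*Proof.* By the bipolar theorem, $w_n$ lies in the $\sigma(X^*,X)$-closure of $\{g\in F\mid\sigma_W(g)\le\sigma_W(w_n)\}$. We can therefore choose $g_n$ in this set, successively, so that

$$g_n(s)>w_n(s)-1/n,\qquad\|g_n-g_j\|>d/2\quad(j<n).$$

The sequence is bounded because $0\in\operatorname{int}W$. Also $0\le\sigma_{W-s}(g_n)\le w_n(s_n-s)+1/n$. Thus (3.2) holds with $N=X$. ∎

*Proof of Theorem 3.* Put $C=W\cap(-W)$. We seek $z\in C$ such that $z$ and $-z$ are both curved.

*Case 1: $X$ is not separable.* Then $X^*/F$ is infinite-dimensional. Hence there are $\xi,\eta\in X^*$ such that $a_t=\xi\cos t+\eta\sin t$ has distance at least $3$ from $F$ for all $t\in R/2\pi\mathbb Z$. We use a parametric form of the Borwein–Preiss iteration [3], in the manner of Veselý [15].

Let $\varphi_0(t,z)=-a_t(z)$. Choose successively continuous loops $z_n(t)$ in $C$ such that

$$z_n(t+\pi)=-z_n(t),\qquad\varphi_n(t,z_n(t))\le m_n(t)+4^{-n},$$

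where $m_n(t)=\inf_C\varphi_n(t,\cdot)$, and put

$$\varphi_{n+1}(t,z)=\varphi_n(t,z)+2^{-n-1}\|z-z_n(t)\|.$$

To see that such loops exist, note that $\varphi_n$ is continuous in $t$, uniformly for $z\in C$. So the inequality can be satisfied locally by constant maps. Since $\varphi_n$ is convex in $z$, a partition of unity gives a global solution $\zeta(t)$. Since $\varphi_n(t+\pi,-z)=\varphi_n(t,z)$, we may take $z_n(t)=\frac12(\zeta(t)-\zeta(t+\pi))$.

Suppressing $t$, we have

$$m_n+2^{-n-1}\|z_{n+1}-z_n\|\le\varphi_{n+1}(z_{n+1})\le\varphi_{n+1}(z_n)+4^{-n-1}\le m_n+2\cdot4^{-n}.$$

Hence the loops converge uniformly to a continuous loop $z(t)$ with $z(t+\pi)=-z(t)$. The point $z(t)$ minimizes over $C$ the function

$$-a_t+\sum_{n\ge0}2^{-n-1}\|\cdot-z_n(t)\|.$$

The series defines a convex function with Lipschitz constant $1$, and the indicator functions of $W$ and $-W$ are continuous at $0$. The subdifferential sum rule [11, Theorem 3(b)] therefore gives

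$$a_t=b+w-w',$$

where $\|b\|\le1$, $w$ is normal at $z(t)$, and $w'$ is normal at $-z(t)$. Because $\sigma_W(w)+\sigma_W(w')=(a_t-b)(z(t))$, the norms of $w$ and $w'$ have a bound $\beta$ independent of $t$. At least one of $w,w'$ has distance at least $1$ from $F$.

Let $\Sigma$ be the norm closure of the set of points of $W$ having a normal $w$ with $\|w\|\le\beta$ and $\operatorname{dist}(w,F)\ge1$. By Lemma 3, $\Sigma$ consists of curved points. The closed set $\{t\mid z(t)\in\Sigma\}$ and its translate by $\pi$ cover the circle, so they intersect. This settles Case 1.

*Case 2: $X$ is separable.* Give $C$ the weak\* topology, in which it is compact and metrizable. Diameters will be measured in the norm.

Let $(e_i)$ be norm dense in $X$. For $w\in F$ with $\sigma_W(w)=1$, put $\Phi(w)=W\cap\{w=1\}$. Let $\Lambda_k$ consist of those $w$ for which

$$\|g\|\le k\max\{\sigma_{\Phi(w)}(g),|g(e_1)|,\dots,|g(e_k)|\}\quad\text{for all }g\in F.$$

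If $w,w'\in\Lambda_k$, then $w'-w\le0$ on $\Phi(w)$, so $\|w'-w\|\le k\max_{i\le k}|(w'-w)(e_i)|$. The bounded set $\Lambda_k$ therefore has norm compact closure. Consequently

$$Z_k=\{z\in C\mid |w(z)|=1\text{ for some }w\in\overline{\Lambda_k}\}$$

is closed in $C$. It is symmetric and disjoint from $\operatorname{int}C$.

*Every $z\in C\cap\partial W$ outside $\bigcup Z_k$ is curved.* Indeed, take $w\in X^*$ with $w(z)=\sigma_W(w)=1$. If $w\notin F$, Lemma 3 applies. If $w\in F$, then $w$ belongs to no $\Lambda_k$. So there are unit vectors $g_k\in F$ with

$$\sigma_{\Phi(w)}(g_k)<1/k,\qquad|g_k(e_i)|<1/k\quad(i\le k).$$

These tend weakly to $0$, and thus have a separated subsequence. It satisfies (3.2) with $s=z$ and $N=\ker w$.

We shall use the following familiar fact (see [9]):

$$\text{every non-empty subset of }C\text{ has non-empty relatively open subsets of arbitrarily small diameter.}\tag{3.3}$$

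It follows from Baire's theorem, on covering the closure of the subset by countably many small closed balls.

Let $\Omega_\delta$ be the union of the open subsets of $C$ of diameter at most $\delta$, and put

$$\Pi=\bigcap_n\Omega_{1/n}\setminus\bigcup_kZ_k.$$

By (3.3) and Baire's theorem, $\Pi$ is dense in $C$. It is symmetric, and it misses $\operatorname{int}C$ because $X$ is infinite-dimensional. Thus $\Pi=\Pi_1\cup\Pi_2$, where $\Pi_1=\Pi\cap\partial W$ and $\Pi_2=-\Pi_1$. Any point of $\Pi_1\cap\Pi_2$ proves the theorem. Suppose there is none.

Let $D_i$ be the closure of $\Pi_i$, and put

$$D=D_1\cap D_2,\qquad U_1=C\setminus D_2,\qquad U_2=C\setminus D_1.$$

These three sets partition $C$. A sequence in $C$ which converges to a point of $\Pi$ converges in norm, so $D_i\cap\Pi=\Pi_i$. It follows that $D\cap\Pi=\varnothing$ and $\Pi_i\subset U_i$. In particular, $D$ lies in the closure of each $U_i$. By symmetry, $D_0=D\cap\operatorname{int}C$ contains $0$.

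We shall show that each $\Omega_\delta\cap D_0$ is dense in $D_0$. Since $D_0$ misses every $Z_k$, Baire's theorem in the closure of $D_0$ will then give a point of $D\cap\Pi$, a contradiction.

If density fails, there are $\delta>0$ and a convex open $V\subset C$ such that $V\cap D_0$ is non-empty and misses $\Omega_{40\delta}$. By (3.3) we may assume $\operatorname{diam}(V\cap D_0)\le\delta$. Choose $c_i\in V\cap U_i\cap\operatorname{int}C$ for $i=1,2$. On the segment joining these points, let $z_i$ be the first point outside $U_i$, starting from $c_i$. Then $z_i\in V\cap D_0$. Fix $0<\lambda\le\frac12$ so small that

$$y_i=(1-\lambda)z_i+\lambda c_i\in V\cap U_i$$

is within $\delta$ of $z_i$ for both $i$.

Since $z_i\notin\Omega_{40\delta}$, some sequence in $C$ converges to $z_i$ while staying at distance at least $20\delta$ from it. Apply the map $z\mapsto(1-\lambda)z+\lambda c_i$ and discard finitely many terms. We obtain vectors $v^i_n$ with

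$$y_i+v_n^i\in V\cap U_i\cap\operatorname{int}C,\qquad\|v_n^i\|\ge10\delta,\qquad v_n^i\to0\ \text{ weak*}.$$

The segment from $y_1+v^1_1$ to $y_2+v^2_n$ is connected, so it meets $V\cap D_0$. Every point of $V\cap D_0$ is within $2\delta$ of both $y_1$ and $y_2$. Hence there are $t_n\in[0,1]$ with

$$\|(1-t_n)v_1^1+t_nv_n^2\|\le2\delta.$$

Pass to a subsequence with $t_n\to t$. Weak\* lower semi-continuity of the norm gives $(1-t)\|v_1^1\|\le2\delta$, and then $\limsup t_n\|v_n^2\|\le4\delta$. Thus $1-t\le\frac15$ and $t\le\frac25$, which is impossible. ∎

**4. Proof of Theorem 2.** Let $\|x\|=\max\{p(x),p(-x)\}$. This is a norm on $E$ with unit ball $B_0$, and $B$ is norm bounded by Lemma 2. The dual $E'$ of this normed space contains $E^*$. The word "closed", for subsets of $E$, continues to refer to the original topology.

Let $F_0$ be the span of the $f_n$, let $F$ be its norm closure in $E'$, and let $J:E\to X=F^*$ be the evaluation map. Let $W$ be the weak\* closure of $JB$. It is bounded, and by the bipolar theorem it contains the unit ball of $X$. So we are in the setting of §3. It suffices to prove

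$$JB=W.\tag{4.1}$$

We first observe that, for $s\in W$, $M\in\mathcal M$ and $\varepsilon>0$, there is an $x$ with

$$x\in(1+\varepsilon)B,\qquad Jx-s\in M.\tag{4.2}$$

Indeed, in the finite-dimensional space $X/M$, the image of $JB$ is a dense convex subset of the image of $W$. It therefore contains the interior of the latter, and in particular the image of $s/(1+\varepsilon)$.

The next lemma chooses vectors and equations alternately, as in the argument of Amemiya and Araki [1].

LEMMA 4. *Let $s\in W$, and let $\Phi\subset W$ be weak\* closed. Let $\mathcal G$ be a family of finite-dimensional subspaces of $X$, containing $\{0\}$, such that for each $G\in\mathcal G$:*

(i) *$W\cap(s+G)\subset\Phi$;*

(ii) *for all $M\in\mathcal M$ and $\varepsilon>0$, some solution $x$ of* (4.2) *satisfies $G+R(Jx-s)\in\mathcal G$.*

*Then $JB$ meets $\Phi$.*

*Proof.* Since $W$ is weak\* metrizable, $\Phi=\bigcap_{n\ge1}O_n$ with $O_n$ relatively weak\* open in $W$. Start with $G_0=\{0\}$ and $M_0=X$. Given $G_{n-1}\subset M_{n-1}$, use (ii) to choose $x_n\in(1+1/n)B$ with

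$$Jx_n-s\in M_{n-1},\qquad G_n=G_{n-1}+R(Jx_n-s)\in\mathcal G.$$

The space $F_0$ separates the points of $X$, and $G_n$ is finite-dimensional. By (i), each point of $W\setminus O_n$ is therefore distinguished from $s$ by an element of $F_0$ vanishing on $G_n$. By compactness, finitely many such elements suffice. Intersect their kernels with $M_{n-1}$ to obtain $M_n\supset G_n$ with $W\cap(s+M_n)\subset O_n$.

The flat $\{x\in E\mid Jx-s\in\bigcap M_n\}$ is closed, being defined by elements of $E^*$, and it contains every $x_n$. By (P) it contains some $b\in B$. Then $Jb\in\Phi$. ∎

Taking for $\mathcal G$ all the finite-dimensional subspaces of a fixed $M$, with $\Phi=W\cap(s+M)$, we see that

$$JB\cap(s+M)\ne\varnothing\quad\text{for all }s\in W,\ M\in\mathcal M.\tag{4.3}$$

We shall also need a theorem of Simons [13]. *If $\Sigma\subset\Psi$ are bounded subsets of $F^*$, and every $f\in F$ attains its supremum over $\Psi$ at a point of $\Sigma$, then for each bounded sequence $(g_n)$ in $F$ the function $\limsup g_n$ has the same supremum on $\Sigma$ as on $\Psi$.*

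LEMMA 5. *Every curved point $s$ of $W$ belongs to $JB$.*

*Proof.* Fix $N$ and $T$ as in (3.2). Let $\mathcal G$ consist of the finite-dimensional subspaces $G\subset N$ such that $W\cap(s+G)=\{s\}$ and such that some separated sequence $(g_n)$ in $F$ vanishes on $G$ and satisfies $\sigma_T(g_n)\to0$. Then $\{0\}\in\mathcal G$. By Lemma 4 with $\Phi=\{s\}$, we need only verify (ii).

Fix $G\in\mathcal G$ with its sequence $(g_n)$, and fix $M$ and $\varepsilon$. We may assume that $M\subset N$, that $\|g_n\|\le1$, and that $g_n(s)$ converges. Let $\delta=\inf_{m\ne n}\|g_m-g_n\|\le2$. We pass to subsequences without changing notation or $\delta$.

*Step 1. There is an $x_0\in(1+\varepsilon/2)B$ such that $u_0=Jx_0-s\in M$ and $g_n(u_0)\to0$ along a subsequence.*

Let $\Psi=W\cap(s+M)$. If $f\in F$ attains its maximum on $\Psi$ at $s'$, then (4.3), applied to $s'$ and $M\cap\ker f$, shows that it attains this maximum on $JB\cap\Psi$. Since $0\in\Psi-s\subset T$, Simons's theorem gives

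$$\sup\{\limsup_n g_n(Jb-s)\mid b\in B,\ Jb\in\Psi\}=0.\tag{4.4}$$

The same holds for every subsequence.

If $g_n(e)\to0$ for all $e\in J^{-1}M$, the upper limit in (4.4) does not depend on $b$, and any admissible $b$ serves as $x_0$. Otherwise we may assume that $g_n(e)\to1$ for some $e\in J^{-1}M$. Choose $b$ in (4.4) whose upper limit $-\theta\le0$ satisfies $\theta p(e)\le\varepsilon/2$, and take $x_0=b+\theta e$.

Pass to the subsequence just found, and put

$$\varepsilon_n=\sigma_T(g_n)+|g_n(u_0)|+1/n,$$

so that $\varepsilon_n\to0$.

*Step 2. There is an $x_1\in B$ with $Jx_1\in M$ such that $g_n(x_1)/\varepsilon_n$ is unbounded both above and below.*

Write $M=\bigcap_{j\le r}\ker\phi_j$ with $\phi_j\in F$. Let $w$ be a $\sigma(E',E)$-cluster point of $(g_n)$, and let $E_0\subset E$ be the common kernel of $w,\phi_1,\dots,\phi_r$. The norm of $g_n$ on $E_0$ is its distance in $E'$ from the span of these functionals. Hence, by (3.1),

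$$\sigma_{B\cap E_0}(\pm g_n)\ge\delta/3\quad\text{for all large }n.$$

Consider the countably many sets

$$Q_k^\pm=\{x\in B\mid\pm g_n(x)\le k\varepsilon_n\text{ for all }n\},\qquad Q_{jk}^\pm=\{x\in B\mid\pm\phi_j(x)\ge1/k\}.$$

Given a finite $S\subset E_0$, there are arbitrarily large $n$ for which $g_n$ is arbitrarily small on $S$, because $w=0$ on $S$. With such an $n$, use the functional $\pm6g_n/\delta$ for $Q_k^\pm$. For $Q_{jk}^\pm$, use $6g_n/\delta\mp\lambda\phi_j$ with $\lambda$ large.

These functionals are as small as we wish on $S$, have as small a positive upper bound as we wish on the set in question, and have supremum at least $2$ on $B\cap E_0$. Approximating them in norm by elements of $F_0\subset E^*$, we obtain (2.1). By Lemma 1, some $x_1\in B$ lies in none of the sets, as required.

*Step 3. The point $x=x_0+(\varepsilon/2)x_1$ satisfies* (ii).

It satisfies (4.2). Put $u=Jx-s$. Then $g_n(u)/\varepsilon_n$ is unbounded above and below. If $v\in G$ and $s+v+tu\in W$, then $v+tu\in T$, so $tg_n(u)\le\varepsilon_n$ for all $n$. This forces $t=0$, and then $v=0$. Thus $W\cap(s+G+Ru)=\{s\}$.

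It remains to find a suitable sequence $(g_k')$ vanishing on $G+Ru$. Let $L$ be the span of $g'_1,\dots,g'_{k-1}$. By (3.1), choose $n,m\ge k$ with

$$g_n(u)>0>g_m(u),\qquad\operatorname{dist}(g_n,L)\ge\delta/3,\qquad\operatorname{dist}(g_m,L+Rg_n)\ge\delta/3.$$

Let $g_k'=(1-t)g_n+tg_m$ be the convex combination vanishing at $u$. Then

$$\operatorname{dist}(g_k',L)\ge\max\{t\delta/3,\ \delta/3-2t\}\ge\delta^2/36.$$

So $(g_k')$ is separated, it vanishes on $G+Ru$, and $\sigma_T(g_k')\to0$. ∎

We can now prove (4.1). If $F$ is finite-dimensional, take $M=\{0\}$ in (4.3). Otherwise Theorem 3, Lemma 5 and the convexity of $JB$ give $\operatorname{int}W\subset JB$. For $s\in W$ we then have $\theta s\in JB$ whenever $0<\theta<1$. Hence $J^{-1}(s)=\{x\mid f_n(x)=f_n(s)\text{ for all }n\}$ is a closed flat on which $\inf p\le1$. By (P), it meets $B$. This proves Theorem 2.

**5. Special cases.** In metrizable spaces Theorem 2 yields weak compactness, with no assumption of completeness.

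COROLLARY 1. *If $E$ is metrizable and $B$ satisfies the hypotheses of Theorem 2, then $B$ is weakly compact.*

*Proof.* Let $(b_n)$ be a sequence in $B$, and let $Y$ be its closed span. The set $B\cap Y$ satisfies the same hypotheses in $Y$. Since $Y$ is separable and metrizable, some sequence $(f_j)$ in $Y^*$ separates its points. By Theorem 2, after passing to a subsequence, there is a $b\in B\cap Y$ with $f_j(b_n)\to f_j(b)$ for all $j$.

Let $f\in Y^*$, and let $\alpha$ be a cluster value of $f(b_n)$. Theorem 2, applied to $f,f_1,f_2,\dots$, gives $b'\in B\cap Y$ with $f(b')=\alpha$ and $f_j(b')=f_j(b)$ for all $j$. Then $b'=b$, so $b_n\to b$ weakly.

Thus $B$ is weakly sequentially compact. It is therefore closed in the completion of $E$, and Eberlein's theorem, applied there, finishes the proof. ∎

Recall that a subspace of a normed space is *proximinal* if every point of the space has a nearest point in it.

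COROLLARY 2. *A real normed space in which every separable closed subspace is proximinal is a reflexive Banach space.*

*Proof.* By Corollary 1, each separable closed subspace has a weakly compact unit ball, and so is complete and reflexive. Both properties are determined by the separable closed subspaces. ∎

COROLLARY 3. *A non-empty bounded symmetric convex set $B$ in a metrizable locally convex space is weakly compact if and only if $B+K$ is closed for every closed subspace $K$.*

*Proof.* Necessity is clear. For sufficiency, $K=\{0\}$ shows that $B$ is closed. The condition passes to the span $Y$ of $B$, since $(B+K)\cap Y=B+(K\cap Y)$. So we may assume that $B$ is absorbing.

Let $a+K$ be a closed flat not containing $0$. Some continuous functional equals $1$ on it, and this functional is bounded on $B$. Hence $\mu=\inf_{a+K}p>0$. We have $a/t\in B+K$ for all $t>\mu$, and therefore also for $t=\mu$. Thus (P) holds, and Corollary 1 applies. ∎

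**6. Application to conjugate convex functions.** We now return to the function $h$ of §1.

LEMMA 6. *If $h$ attains its infimum on every closed flat, then $B=\{x\mid h(x)\le h(0)+1\}$ satisfies the hypotheses of Theorem 2.*

*Proof.* The set is closed and convex. It is absorbing because $h$ is continuous on lines. It is weakly bounded, hence bounded, because $(x,x^*)\le h(x)+h^*(x^*)$.

To check (P), take a closed flat $a+K$ not containing $0$. As above, $\inf_{a+K}p>0$, and by homogeneity we may assume that this infimum is $1$. The function $v(t)=\inf_{ta+K}h$ is finite and convex on $R$, hence continuous. For $0<t<1$ the flat $ta+K$ meets $B$, so $v(t)\le h(0)+1$. Therefore $v(1)\le h(0)+1$, and a minimizer of $h$ on $a+K$ lies in $B$. ∎

*Proof of Theorem 1.* Closed convex sets and l.s.c. convex functions depend only on the dual pair, so (c) implies (a) by [11, Corollary 3]. To pass from (a) to (b), let $K$ be a subspace, and take first $a^*=0$ and then $a=0$.

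Assume (b). Since $h^{**}=h$, the hypothesis is symmetric in $E$ and $E^*$, the latter with its weak\* topology. By Lemma 6, both

$$B=\{h\le h(0)+1\},\qquad B_*=\{h^*\le h^*(0)+1\}$$

satisfy the hypotheses of Theorem 2. As in §4 they define norms $\|\cdot\|$ on $E$ and $\|\cdot\|_*$ on $E^*$. Let $E'$ again be the dual of $(E,\|\cdot\|)$.

We first show that $\|\cdot\|_*$ is equivalent to the norm which $E^*$ inherits from $E'$. One inequality holds because $(x,x^*)\le h(0)+h^*(0)+2$ on $B\times B_*$. For the other, suppose $\sigma_B(x^*)\le1$, so that $(x,x^*)\le p(x)$ for all $x$. If $p(x)\le1$, then $(x,x^*)-h(x)\le1+h^*(0)$. If $p(x)>1$, convexity gives $h(x)\ge h(0)+p(x)$, whence

$$(x,x^*)-h(x)\le-h(0)\le h^*(0).$$

Thus $x^*\in B_*$, and Lemma 2 supplies the required inequality. Since $B_0$ is closed, the bipolar theorem now shows that $\|\cdot\|$ is in turn equivalent to the norm which $E$ inherits from the dual of $(E^*,\|\cdot\|_*)$.

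Let $Y$ be a norm separable subspace of $E$. Apply (4.1) to $E^*$ and $B_*$, taking for $(f_n)$ a norm dense sequence in $Y$. The space $F$ is then the completion of $Y$ under an equivalent norm, and $J$ is onto because its range contains a ball. In other words,

$$\text{every norm continuous functional on }Y\text{ is the restriction of an element of }E^*.\tag{6.1}$$

If $Y$ is also norm closed, then (6.1), applied to the spaces $Y+Rx$ with $x\notin Y$, shows that $Y$ is closed in the original topology of $E$. The same is then true of every norm closed flat in $Y$. Hence $B\cap Y$ satisfies the hypotheses of Corollary 1 in the normed space $Y$, and $Y$ is a reflexive Banach space. As $Y$ was arbitrary, $(E,\|\cdot\|)$ is a reflexive Banach space.

By symmetry, $(E^*,\|\cdot\|_*)$ is complete. So $E^*$ is a norm closed subspace of $E'$ which separates the points of $E$. Reflexivity gives $E^*=E'$. ∎

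For continuous $h$, half of condition (b) is enough.

COROLLARY 4. *Let $h$ be a finite continuous convex function on $E$ with $h^*$ finite on $E^*$. If $h$ attains its infimum on every closed flat, then $E$, in its given topology, is a reflexive Banach space.*

*Proof.* The set $B$ of Lemma 6 is a bounded neighborhood of $0$. Thus $E$ is normable, and Corollary 1 applies. ∎

*Remark 1.* Let $E$ be a real inner product space with the topology $\sigma(E,E)$, and let $h=h^*=\frac12\|\cdot\|^2$. Condition (b) then says that $E=K+K^\perp$ whenever $K=K^{\perp\perp}$. The norm constructed above is a multiple of the given one, so we recover the theorem of Amemiya and Araki that such a space is complete.

On the other hand, every inner product space has this decomposition, and hence satisfies (1.1), when $K=K^{\perp\perp}$ has finite dimension or finite codimension. Theorem 1 would therefore be false if (b) were restricted to such flats.

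*Remark 2.* Without continuity, neither half of (b) can be dropped. Take $E=\ell^1$ with the topology $\sigma(\ell^1,c_0)$, and $h=\frac12\|\cdot\|_1^2$. The level sets of $h$ are compact, so the first half of (b) holds, but (c) fails. Interchanging the two spaces gives an example for the second half.

*Remark 3.* Metrizability cannot be omitted from Corollary 1. Let $E$ be the space of bounded, countably supported functions on an uncountable set, with the topology of pointwise convergence, and let $B$ be the unit ball of the supremum norm. Then $B$ is sequentially compact, so (P) holds, but $B$ is not weakly compact. The coordinate functionals of this space also show that Theorem 2 does not extend to uncountable families of functionals.
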